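# Online learning with dynamics: A pathwise perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

In the policy regret of Bhatia and Sridharan, the comparator is selected before the noise in the dynamics is drawn. We ask what happens when it is selected afterwards. We answer the question for the linear quadratic regulator with known dynamics, a fixed cost and Gaussian noise, against all linear controllers with $m$ hidden states. Policy regret is bounded in this problem, but its pathwise version can be linear. The best controller in hindsight is then unstable: it places its poles at zeros of the noise's generating function and thereby acts on future noise.

We determine the limiting regret per round in every dimension and for every $m$. For state feedback we give a necessary and sufficient condition for sublinear regret, which for a scalar system reads $a^2+b^2q/r\le1$. With one hidden state the regret is always linear. With $m$ hidden states, the best controller in hindsight comes within $\Theta(1/m)$ of the average cost of the clairvoyant controller. For every scalar system, the expected fraction of the clairvoyant advantage that it misses is $(e^{\gamma-1}+o(1))/m$, where $\gamma$ is Euler's constant.

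## 1 Introduction

A common way to judge a controller is to record the disturbances it met, replay them under other policies, and ask how much the best of these would have saved. Each policy steers the system to its own states, so the comparison is counterfactual.

Bhatia and Sridharan [BS20] developed a minimax theory for such comparisons. Their policy regret averages over the noise *before* selecting the comparator. They remark that the other order, which is the one a replay measures, is hard to handle because uniform laws can fail for dependent processes [Nob95]. Writing $L_T$ for the cumulative loss on the realized noise, the two notions for an algorithm $\mathcal A$ are

$$
\mathrm{Reg}^{\sf pol}_T=\mathbb E L_T(\mathcal A)-\inf_{\pi\in\Pi}\mathbb E L_T(\pi),\qquad 
\mathrm{Reg}^{\sf path}_T=\mathbb E L_T(\mathcal A)-\mathbb E\inf_{\pi\in\Pi}L_T(\pi).
$$

We ask how much the order matters for the linear quadratic regulator (LQR). One might expect no difference, since stable policies obey a law of large numbers and unstable ones blow up. The following example shows that this expectation is wrong.

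Let $x_1=w_0$ and $x_{t+1}=3x_t+u_t+w_t$, with loss $x_t^2+u_t^2$ and noise uniform on $[-1,1]$. The optimal causal controller has average loss $(9+\sqrt{85})/6>3$. With probability $1/200$ we have $0<w_0<0.1$ and $w_1<-0.8$. The series $F(z)=\sum_t w_tz^t$ then satisfies $F(0)>0>F(1/3)$, so it has a zero $\zeta\in(0,1/3)$. Under the unstable feedback $u_t=(1/\zeta-3)x_t$,

$$
x_t=\sum_{s<t}\zeta^{s+1-t}w_s=-\sum_{s\ge t}\zeta^{s+1-t}w_s .
$$

The state is now a discounted sum of *future* noise. It satisfies $|x_t|\le1/2$ and $|u_t|\le1$, so this policy pays at most $5/4$ in every round.

**Our contributions.** We determine the size of this effect under Gaussian noise.

1. We find the almost sure limit of the average loss of the best linear controller in hindsight, with no stability or norm restriction (Theorem 1). The limit is random in general.
2. We show that the minimax pathwise regret against state feedback is either $O(\sqrt T)$ or $\Theta(T)$, according to a deterministic criterion (Theorems 2 and 3).
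3. We show that one hidden state forces linear regret for every system and cost. With $m$ hidden states the comparator recovers all but $\Theta(1/m)$ of the advantage of knowing the whole future (Theorems 2 and 3).
4. For scalar systems we find the threshold, the exact regret per round above it, and the sharp constant in the $1/m$ law (Corollaries 1 and 2).

The winning comparators depend on the entire noise sequence and cannot be deployed. Our results describe what the benchmark measures.

## 2 Related work

**Policy regret and online control.** Policy regret was studied in [ADT12] and extended to general dynamics in [BS20]. Regret bounds for linear control usually compare with strongly stable gains [CHK+18, ABH+19, FS20] or stabilizing dynamic controllers [SSH20]. Bounds proved for adversarial disturbances hold pathwise. Xu [Xu26] reduces adversarial control against an arbitrary policy class to learning with switching costs, and obtains rates for classes with bounded trajectory gaps or bounded disturbance responses. Our classes have neither property, and our lower bounds need no adversary.

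**Controllers chosen in hindsight.** The clairvoyant controller is classical [HSK99]. The closest work to ours is by Goel and Hassibi [GH20]. Their Theorem 4 states that, under bounded i.i.d. noise, the average loss of the best gain in hindsight converges almost surely to the optimal causal cost. The statement minimizes over all gains, while the argument treats stabilizing ones. The example above shows that this restriction cannot be dropped. That an explosive recursion has a forward-looking stationary solution is well known [BK80, BD91]. Here the initial state is prescribed, and it is the choice of policy that selects this solution.

**Uniform laws and random power series.** Ng and Jordan [NJ00] showed that policy search on fixed noise can overfit when the simulator is sufficiently complex. McGoff and Nobel [MN20] relate overfitting by dynamical models to their entropy. We draw on the theory of zeros of Gaussian power series [DPSZ02, PV05, MS13]. In particular, Lemma 4 is a version, for real coefficients and with convergence in mean, of the formula of Peres and Virág [PV05] that recovers the modulus of a complex Gaussian series from its zeros.

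## 3 Pathwise policy regret

### 3.1 Problem setup

The state $x_t\in\mathbb R^d$ starts at $x_1=w_0$. On round $t=1,\dots,T$,

- the learner, having seen $x_1,\dots,x_t$, picks $u_t\in\mathbb R^k$;
- it pays $x_t^\top Qx_t+u_t^\top Ru_t$;
- the state moves to $x_{t+1}=Ax_t+Bu_t+w_t$.

We assume that $(A,B)$ is stabilizable, $B\ne0$, $Q,R\succ0$, and the $w_t$ are i.i.d. $\mathcal N(0,I)$. Any positive definite noise covariance reduces to this case by a change of coordinates. Positive constants $c,C$ depend only on $(A,B,Q,R)$.

The class $\Pi_m$ consists of all linear controllers with $m$ hidden states:

$$
\begin{pmatrix}u_t\\h_{t+1}\end{pmatrix}=\pi\begin{pmatrix}x_t\\h_t\end{pmatrix},\qquad h_1=0,\qquad \pi\in\mathbb R^{(k+m)\times(d+m)} .
$$

Thus $\Pi_0$ is the class of all gains $u_t=Kx_t$, and the classes are nested. We write $M_\pi$ for the closed-loop matrix acting on $(x_t,h_t)$.

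Let $P$ be the stabilizing solution of the Riccati equation, $K_\star$ the optimal gain, and $J_\star=\operatorname{tr}P$. Dynamic programming and the geometric convergence of the Riccati recursion give the standard bounds

$$
TJ_\star-C\le\inf_{\mathcal A}\mathbb EL_T(\mathcal A)\le\mathbb EL_T(K_\star)\le TJ_\star. \tag{1}
$$

In particular, playing $K_\star$ gives $\mathrm{Reg}^{\sf pol}_T\le C$ against every $\Pi_m$.

### 3.2 Minimax pathwise regret

The value of the game is $\mathcal V_T(\Pi_m)=\inf_{\mathcal A}\mathrm{Reg}^{\sf path}_T$. By (1),

$$
\mathcal V_T(\Pi_m)=TJ_\star-\mathbb E\inf_{\pi\in\Pi_m}L_T(\pi)+O(1). \tag{2}
$$

The same holds if the learner must play policies from the class, as in [BS20].

Let $\mathbb D$ be the open unit disc and $\mathbb T$ the unit circle. A bare integral denotes the average over $\mathbb T$. Put

$$
F(z)=\sum_{t\ge0}w_tz^t,\qquad N(z)=[\,I-zA,\ -zB\,],\qquad D=\operatorname{diag}(Q,R).
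$$

Almost surely $F$ is holomorphic on $\mathbb D$. The trajectory $y_t=(x_t,u_t)$ of a policy $\pi\in\Pi_m$ satisfies $\sum_{t\ge1}y_tz^{t-1}=G_\pi(z)F(z)$ near $0$. Here $G_\pi$ is a polynomial matrix of degree at most $d+m$ divided by $\det(I-zM_\pi)$, and $NG_\pi=I$.

**Definition 1 (Responses and tuning).** A *response* is a real rational $(d+k)\times d$ matrix $G$ with $NG=I$. Its *cost* is $J(G)=\|G\|^2=\int\operatorname{tr}(G^*DG)\in[0,\infty]$. It is *tuned* to the noise if $GF$ has no pole in $\mathbb D$.

A response with no pole in $\overline{\mathbb D}$ is always tuned. It describes a causal controller with average loss $J(G)$, so (1) gives

$$
J(G)\ge J_\star\quad\text{if $G$ has no pole in }\overline{\mathbb D}. \tag{3}
$$

An unstable policy can also have finite cost $J$, but it is tuned only if the noise cancels its poles.

**Theorem 1 (Value in terms of tuned policies).** For every $m\ge0$, almost surely and in mean,

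$$
\frac1T\inf_{\pi\in\Pi_m}L_T(\pi)\ \longrightarrow\ \mathcal J_m:=\inf\{J(G_\pi):\pi\in\Pi_m,\ G_\pi\text{ is tuned}\}.
$$

Consequently $\mathcal V_T(\Pi_m)/T\to\Gamma_m:=J_\star-\mathbb E\mathcal J_m$. If the infimum on the left is restricted to policies whose closed loop has spectral radius at most one, the limit is $J_\star$.

The proof is in Appendix A. The main difficulty is that near-optimal policies may have diverging parameters, or poles approaching $\mathbb T$, as $T$ grows. The last statement shows that any linear regret is due to unstable comparators.

## 4 Upper bounds on the value of the game

We first introduce two deterministic benchmarks.

**The best gain.** Let $J_{\sf gain}=\inf_KJ(G_K)\le J_\star$, where $K$ ranges over all gains, stable or not.

**The clairvoyant controller.** Stabilizability implies that $N$ has full row rank on $\mathbb T$. Hence the response

$$
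G_{\sf cl}(z)=D^{-1}N(1/z)^\top\big(N(z)D^{-1}N(1/z)^\top\big)^{-1}
$$

has finite cost $J_{\sf cl}$. This is the average loss of the optimal controller that knows all the noise in advance [HSK99, GH20]. Every response satisfies $G_{\sf cl}^*D(G-G_{\sf cl})=0$ on $\mathbb T$, and therefore

$$
J(G)=J_{\sf cl}+\|G-G_{\sf cl}\|^2. \tag{4}
$$

Let $\Gamma_\infty=J_\star-J_{\sf cl}$. To see that it is positive, write $G_\star=G_{K_\star}$ and $H=zG_\star B+\binom0I$, so that $NH=0$. Since $\int G_\star^*DG_\star=P$ and $G_\star$ has no negative Fourier coefficients,

$$
\langle G_\star,\ z^{-1}H\eta v^\top\rangle=v^\top PB\eta\qquad(\eta\in\mathbb R^k,\ v\in\mathbb R^d). \tag{5}
$$

This is nonzero for some $\eta,v$, so $G_\star$ does not minimize $J$ among responses. Thus $\Gamma_\infty>0$, and by (3) the response $G_{\sf cl}$ has a pole in $\mathbb D$.

**Theorem 2 (Upper bounds).**

(a) If $J_{\sf gain}=J_\star$, then $\mathcal V_T(\Pi_0)\le C\sqrt T$.

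(b) For every $m\ge1$, we have $\Gamma_m\le\Gamma_\infty-c/m$.

The proof is in Appendix B. Part (a) is a one-sided uniform law over a class whose losses are unbounded. Part (b) limits how much of the future a controller can exploit with a given number of poles.

## 5 Lower bounds on the value of the game

The next theorem shows that the condition in Theorem 2(a) is necessary and that the rate in Theorem 2(b) is sharp.

**Theorem 3 (Lower bounds).**

(a) If $J_{\sf gain}<J_\star$, then $\Gamma_0>0$.

(b) Almost surely $\mathcal J_1<J_\star$. Hence $\mathcal V_T(\Pi_m)=\Theta(T)$ for every $m\ge1$.

(c) For every $m\ge1$, we have $\Gamma_m\ge\Gamma_\infty-C/m$.

Thus state feedback admits sublinear pathwise regret exactly when $J_{\sf gain}=J_\star$, and $\mathbb E\mathcal J_m-J_{\sf cl}=\Theta(1/m)$. For large $m$, the best causal, linear, time-invariant controller in hindsight is nearly as good as the best sequence of actions.

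**Proof sketch.** Tuning a gain imposes one equation per unstable eigenvalue. For (a), we show that these equations can be solved near any cheap gain for an open set of noise sequences. For (b), we add to $K_\star$ a weakly coupled unstable mode at a real zero of $v^\top F$. Its benefit is linear in the coupling and its cost is quadratic. For (c), we approximate $G_{\sf cl}$ by responses whose poles in $\mathbb D$ are zeros of the coordinates of $F$, and bound the error by the Poisson–Jensen formula. Appendix C gives the details.

## 6 Examples

Proofs for this section are in Appendix D. In the first two examples $d=k=1$. We write $(a,b,q,r)$ for $(A,B,Q,R)$, and $\rho=a+bK_\star$ for the optimal closed loop.

### 6.1 Scalar state feedback

Define

$$
\vartheta=q+(a^2-1)r/b^2,\qquad\kappa=\sqrt{\vartheta^2+4qr/b^2}.
$$

Let $\tau$ be the distance from the origin to the nearest zero of the centered stationary Gaussian process with covariance $1/\cosh(s-s')$.

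**Corollary 1.** If $a^2+b^2q/r\le1$, then $\mathcal V_T(\Pi_0)=O(\sqrt T)$. Otherwise $\vartheta>0$ and

$$
\lim_{T\to\infty}\frac{\mathcal V_T(\Pi_0)}T=\mathbb E\big(\vartheta-\kappa\sinh^2\tau\big)_+>0 .
$$

As $\vartheta/\kappa\downarrow0$, this limit is $(1+o(1))\frac4{3\pi}\vartheta^{3/2}\kappa^{-1/2}$.

The regret is therefore linear for every plant with $|a|\ge1$, and also for stable plants when control is cheap enough.

### 6.2 Scalar controllers with memory

Let $\xi=\sqrt{1-\rho^2}\,F(\rho)$, a standard Gaussian variable.

**Corollary 2.** As $m\to\infty$,

$$
m\cdot\frac{\mathcal J_m-J_{\sf cl}}{J_\star-J_{\sf cl}}\ \longrightarrow\ e^{\gamma-1}\xi^2\quad\text{in mean}.
$$

In particular, $\Gamma_m=\Gamma_\infty\big(1-(e^{\gamma-1}+o(1))/m\big)$.

The constant $e^{\gamma-1}\approx0.655$ does not depend on the system or the cost.

### 6.3 Online LQR with adversarial costs

In the online LQR example of [BS20], an adversary chooses cost matrices of bounded trace and the comparator is strongly stable. For pathwise regret, the stability requirement cannot be removed for any system satisfying our assumptions.

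**Corollary 3.** For every stabilizable $(A,B)$ with $B\ne0$, there are $Q,R\succ0$ of arbitrarily small trace for which $\mathcal V_T(\Pi_0)=\Theta(T)$.

# Appendices

## A Proof of Theorem 1

The *order* $\operatorname{ord}G$ of a response is the least degree of a nonzero polynomial vector proportional to its vector of $d\times d$ minors. We use two facts from realization theory [For75, MH78].

- **(R1)** A response $G=\binom XU$ equals $G_\pi$ for some $\pi\in\Pi_m$ if and only if it has no pole at $0$ and $\operatorname{ord}G\le m$. The order is then the McMillan degree of the controller $UX^{-1}$.
- **(R2)** For every response $G$ there is a real $k\times(d+k)$ polynomial matrix $V$ with $VG=0$, of full row rank at every complex $z$, whose row degrees sum to $\operatorname{ord}G$.

Put $n=d+m$ and $F_T=\sum_{t<T}w_tz^t$. Almost surely $\|w_t\|=O(\sqrt{\log t})$ and

$$
\frac1T\int F_T^*\Psi_TF_T\to\int\operatorname{tr}\Psi \tag{6}
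$$

whenever continuous matrix functions $\Psi_T$ converge uniformly to $\Psi$ on $\mathbb T$. For a fixed trigonometric polynomial, (6) is the strong law for sample autocovariances. The general case follows by uniform approximation. Fix such a noise path, on which the following lemma also holds. Implicit constants in this appendix may depend on the path, on $m$, and on any fixed policy.

**Lemma 1.** Almost surely, every tuned response of order at most $m$ has cost at least $\mathcal J_m$, even if it has a pole at $0$.

We prove the theorem first and the lemma afterwards.

**Tuned policies attain their cost.** Let $G_\pi$ be tuned with finite cost. It has a Laurent expansion $\sum_{j\in\mathbb Z}G_jz^j$ around $\mathbb T$ with geometrically decaying coefficients. Since $G_\pi F$ is holomorphic on $\mathbb D$, its Taylor coefficients can be computed on a circle of radius close to one. This gives $y_{t+1}=\sum_{s\ge0}G_{t-s}w_s$.

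The terms with $s\ge T$ contribute $O(\sqrt{\log T})$ to the $\ell_2$ norm of $(y_1,\dots,y_T)$. By Parseval's identity,

$$
\sqrt{L_T(\pi)}\le\|G_\pi F_T\|+O(\sqrt{\log T}).
$$

Applying (6) yields $\limsup_T T^{-1}\inf_\pi L_T(\pi)\le\mathcal J_m\le J_\star$.

**Near-optimal policies have a limit of no greater cost.** Choose $\pi_T$ within one of the infimum, so that $L_T(\pi_T)=O(T)$. Write $G_{\pi_T}=Y_T/p_T$ with degrees at most $n$, scaled so that the coefficient vector of $(p_T,Y_T)$ has norm one. Pass to a subsequence along which $L_T(\pi_T)/T$ tends to its lower limit and $(p_T,Y_T)\to(p,Y)\ne0$.

Let $\bar y_T=\sum_{t=1}^Ty_tz^{t-1}$ be the truncated trajectory of $\pi_T$. Comparing coefficients gives

$$
p_T\bar y_T=Y_TF_T+z^Te_T, \tag{7}
$$

where $e_T$ is a polynomial of degree less than $n$ with coefficients $O(\sqrt T)$. For fixed $\varepsilon>0$, it follows that

$$
L_T(\pi_T)\ge\int\frac{F_T^*Y_T^*DY_TF_T}{|p_T|^2+\varepsilon}-2\left|\int z^{-T}\frac{e_T^*DY_T}{|p_T|^2+\varepsilon}F_T\right| .
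$$

The fraction in the second integral has $C^2$ norm $O_\varepsilon(\sqrt T)$, so its Fourier coefficients have $\ell_1$ norm $O_\varepsilon(\sqrt T)$. That integral is therefore $O_\varepsilon(\sqrt{T\log T})$. By (6),

$$
\lim\frac{L_T(\pi_T)}T\ge\int\frac{\operatorname{tr}(Y^*DY)}{|p|^2+\varepsilon}.
$$

Let $\varepsilon\downarrow0$. If $p\equiv0$, then $Y\not\equiv0$ and the right side diverges, which is impossible. Hence $G=Y/p$ is defined and $\lim L_T(\pi_T)/T\ge J(G)$.

**The limit is a tuned response of order at most $m$.** The identity $NY_T=p_TI$ passes to the limit, so $G$ is a response. The minors of $G_{\pi_T}$ are proportional to a unit-norm polynomial vector of degree at most $m$. Taking a limit point of these vectors shows that $\operatorname{ord}G\le m$.

By (7), $p_T\bar y_T\to YF$ locally uniformly in $\mathbb D$. So the polynomials $\bar y_T$ converge uniformly on each circle $|z|=r<1$ that avoids the zeros of $p$. By the maximum principle they converge inside it to a holomorphic function, which must be $GF$. Thus $G$ is tuned, and Lemma 1 gives $J(G)\ge\mathcal J_m$.

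This proves almost sure convergence. Convergence in mean follows because $0\le\inf_\pi L_T(\pi)\le L_T(K_\star)$ and $L_T(K_\star)/T$ is bounded in $L^2$. Equation (2) then gives the limit of the value.

Finally, if every $M_{\pi_T}$ has spectral radius at most one, then $p_T$, a multiple of $\det(I-zM_{\pi_T})$, has no zero in $\mathbb D$. By Hurwitz's theorem neither does $p$. Since $J(G)$ is finite, (3) gives $J(G)\ge J_\star$, and $K_\star$ attains this bound. ∎

**Proof of Lemma 1.** Fix one of the finitely many lists of $k$ row degrees with sum at most $m$. Let $\mathcal U$ be the set of real $k\times(d+k)$ polynomial matrices $V$ obeying these degree bounds such that $V$ has full row rank on $\overline{\mathbb D}$ and $\Sigma_V=\binom NV$ is invertible on $\mathbb T$. This is an open subset of a Euclidean space.

Put $G_V=\Sigma_V^{-1}\binom I0$. Its cost is continuous in $V$. Its maximal minors are proportional to the signed complementary minors of $V$, so $\operatorname{ord}G_V\le m$. By (R1), it is the response of a policy in $\Pi_m$ unless $V$ lies in the null set $\mathcal B=\{\det\Sigma_V(0)=0\}$.

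Every response $G$ of finite cost and order at most $m$ has this form. Indeed, take $V$ from (R2) and a polynomial right inverse $V^+$. Then $\Sigma_V^{-1}=[\,G,\ (I-GN)V^+]$, which has no pole on $\mathbb T$. It therefore suffices to show that, almost surely, the tuned $V\notin\mathcal B$ are dense among all tuned $V\in\mathcal U$.

Let $\mathcal O$ be the holomorphic functions on $\mathbb D$ with real coefficients. For $f\in\mathcal O^d$ define

$$
\Lambda_Vf=\Big(\frac1{2\pi i}\oint z^jG_Vf\,dz\Big)_{0\le j<n},
$$

where the contour lies in $\mathbb D$ and encloses all zeros of $\det\Sigma_V$ in $\mathbb D$. This is smooth in $V$. Since $\deg\det\Sigma_V\le n$, it vanishes exactly when $G_Vf$ has no pole in $\mathbb D$, that is, when $\binom f0\in\Sigma_V\mathcal O^{d+k}$.

By the Smith normal form, the dimension of $\mathcal O^{d+k}/\Sigma_V\mathcal O^{d+k}$ is the number of zeros of $\det\Sigma_V$ in $\mathbb D$. Every class has a representative $\binom f0$, because $V$ has a right inverse over $\mathcal O$. Hence this number is the rank of $\Lambda_V$, which is therefore locally constant. Reducing $f$ modulo $\det\Sigma_V$ shows that polynomials of degree less than $n$ already give the whole range.

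Condition on $w_n,w_{n+1},\dots$. By the preceding paragraph,

$$
\mathcal I=\{(V,w_0,\dots,w_{n-1}):\Lambda_VF=0\}
$$

is a smooth affine bundle over each component of $\mathcal U$. Its part over $\mathcal B$ is null. Project $\mathcal I$ onto $(w_0,\dots,w_{n-1})$. By Sard's theorem almost every value is regular. By Fubini's theorem in countably many submersion charts, the part over $\mathcal B$ is null in almost every regular fiber, so its complement is dense there.

Density can be tested on countably many balls, so it defines a measurable event. Integrating over the conditioning completes the proof. ∎

## B Proofs of upper bounds

### B.1 Proof of Theorem 2(a)

For a gain $K$, put $S_K=Q+K^\top RK$ and $E_K(z)=(I-zM_K)S_K^{-1/2}$. Both $S_K^{-1/2}$ and $KS_K^{-1/2}$ are bounded uniformly in $K$, and hence so are the coefficients of $E_K$. The polynomial $\bar x=\sum_{t=1}^TS_K^{1/2}x_tz^{t-1}$ satisfies

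$$
\int\bar x^*\bar x=L_T(K),\qquad E_K\bar x=F_T-z^Te,\qquad\|e\|=\|M_Kx_T\|\le C\sqrt{L_T(K)}.
$$

Fix a small $\delta>0$ and define a matrix function $\Psi$ on $\mathbb T$ as follows.

- If $\sigma_{\min}(E_K)\ge\delta$ on $\mathbb T$, let $\Psi=(E_KE_K^*)^{-1}$. Then $\int\operatorname{tr}\Psi=J(G_K)\ge J_\star$ by hypothesis.
- Otherwise let $\Psi=(E_KE_K^*+\delta^2I)^{-1}$. Since $E_K$ is uniformly Lipschitz, $\sigma_{\min}(E_K)\le2\delta$ on an arc of measure at least $c\delta$. So $\int\operatorname{tr}\Psi\ge c/(5\delta)\ge J_\star$ for a choice of $\delta$ independent of $K$.

In both cases $E_K^*\Psi E_K\preceq I$. Also $\Psi$ is bounded in $C^2$ uniformly in $K$, so its Fourier coefficients satisfy $\|\Psi_j\|\le C(1+|j|)^{-2}$. Consequently

$$
L_T(K)\ge\int F_T^*\Psi F_T-2\|e\|\,\Big\|\int z^{-T}\Psi F_T\Big\|\ge TJ_\star-CZ_1-C\sqrt{L_T(K)}\,Z_2,
$$

where

$$
Z_1=\sum_{j\in\mathbb Z}\frac{\big\|\sum_{0\le s,t<T,\ t-s=j}w_sw_t^\top-T\,\mathbf 1_{j=0}I\big\|}{(1+|j|)^2},\qquad Z_2=\sum_{j=1}^T\frac{\|w_{T-j}\|}{(1+j)^2}.
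$$

These variables do not depend on $K$, and second moments give $\mathbb EZ_1\le C\sqrt T$ and $\mathbb EZ_2\le C$. Treating the case $L_T(K)>TJ_\star$ trivially, we obtain

$$
\inf_KL_T(K)\ge TJ_\star-CZ_1-C\sqrt T\,Z_2 .
$$

Take expectations and apply (2). ∎

### B.2 Proof of Theorem 2(b)

Since $\Gamma_m$ is nondecreasing, we may assume that $m$ is large. Let $\chi$ be the monic polynomial of least degree such that $\chi G_{\sf cl}$ has no pole in $\mathbb D$. It is real and, by Section 4, nonconstant. Fix a root $z_0$ and put $\Xi=(\chi G_{\sf cl})(z_0)\ne0$.

Let $G=G_\pi$ be tuned with finite cost, where $\pi\in\Pi_m$. Let $\beta=\prod_j(z-z_j)/(1-\bar z_jz)$ be the Blaschke product of the zeros of $\det(I-zM_\pi)$ in $\mathbb D$. It has at most $n=d+m$ factors.

The matrix $E=\beta\chi(G-G_{\sf cl})$ is holomorphic on $\overline{\mathbb D}$. By (4), its mean squared norm on any circle $|z|=r\le1$ is at most $C(J(G)-J_{\sf cl})$. Since $G$ is tuned, $EF/\beta$ is holomorphic on $\mathbb D$, and its value at $z_0$ is $-\Xi F(z_0)$.

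Take $r=e^{-1/n}$, and let $\omega$ be harmonic measure on $|z|=r$ seen from $z_0$. Its density with respect to normalized arc length is at most $C$. Subharmonicity gives

$$
\log\|\Xi F(z_0)\|\le\int\log\|EF\|\,d\omega+\int\log\frac1{|\beta|}\,d\omega .
$$

On $|z|=r$, each factor of $\beta$ has mean log-modulus $\log\max(r,|z_j|)\ge-1/n$. The second integrand is nonnegative, so the second integral is at most $C$. We bound the first by the Jensen and Cauchy–Schwarz inequalities. Taking the infimum over $\pi$ gives

$$
\|\Xi F(z_0)\|^2\le C(\mathcal J_m-J_{\sf cl})\sum_{t\ge0}r^{2t}\|w_t\|^2 .
$$

The sum has mean $d/(1-r^2)\le Cm$. Taking square roots and applying Cauchy–Schwarz once more,

$$
0<\big(\mathbb E\|\Xi F(z_0)\|\big)^2\le Cm\,\mathbb E(\mathcal J_m-J_{\sf cl})=Cm(\Gamma_\infty-\Gamma_m).\qquad∎
$$

## C Proofs of lower bounds

### C.1 Gaussian power series

Let $f$ be a scalar power series with i.i.d. standard real Gaussian coefficients. The process

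$$
g(s)=f(\tanh s)/\cosh s \tag{8}
$$

has covariance $1/\cosh(s-s')$. It is stationary, and it is ergodic because its covariance tends to zero. So it takes both signs, and $f$ has a real zero in $\mathbb D$ almost surely.

For $s>0$ and $z\in\mathbb T$, put $f_s(z)=\sqrt{1-e^{-2s}}\,f(e^{-s}z)$. With $\log^-x=\max(0,-\log x)$, define

$$
I(s)=\int\log|f(e^{-s}z)|,\qquad \epsilon(s)=I(s)+\tfrac12\log(2s)+\tfrac\gamma2,\qquad I^-(s)=\int\log^-|f_s| .
$$

If $z_j$ are the zeros of $f$ in $\mathbb D$ and $t_j=\log(1/|z_j|)$, Jensen's formula reads

$$
\sum_j(t_j-s)_+=I(s)-\log|f(0)| . \tag{9}
$$

**Lemma 2.** For $0<s\le1$, both $\epsilon(s)$ and $I^-(s)$ have bounded mean and variance $O(s)$. Moreover $\mathbb E\epsilon(s)\to0$ as $s\to0$.

*Proof.* Put $\psi(z)=(1-e^{-2s})/(1-e^{-2s}z)$. Then

$$
\mathbb Ef_s(z)\overline{f_s(z')}=\psi(z\bar z'),\qquad\mathbb Ef_s(z)f_s(z')=\psi(zz'),\qquad\int|\psi|^2=\tanh s\le s .
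$$

We have $\mathbb E|f_s(z)|^2=1$, so its real or imaginary part has variance at least $1/2$. Hence $\mathbb E\log^2|f_s(z)|$ is uniformly bounded, which bounds the means. For $z\ne\pm1$, the variable $f_s(z)$ converges in law to a standard complex Gaussian, whose mean log-modulus is $-\gamma/2$. Uniform integrability gives $\mathbb E\epsilon(s)\to0$.

Call $z$ exceptional if $|\psi(z^2)|>1/2$. These points have measure at most $4s$. At other points, the covariance matrix of $f_s(z)\in\mathbb R^2$ is at least $\frac14$ times the identity. The largest canonical correlation $\varrho$ between $f_s(z)$ and $f_s(z')$ at two such points is therefore $O(|\psi(z\bar z')|+|\psi(zz')|)$.

The functions $\log|\cdot|$ and $\log^-|\cdot|$ are even, so their Hermite expansions have no linear term. Expanding in canonical coordinates bounds the covariance of their values at the two points by $O(\varrho^2)$. Integrate over $z,z'$, using a constant bound when either point is exceptional. This gives variance $O(s)$. ∎

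**Lemma 3.** Fix $r_0<1$. Let $\beta$ be the Blaschke product of the zeros of $f$ in $|z|<e^{-s}$. There is a constant $C_0=C_0(r_0)$ such that, for all small $s$, with probability at least $1-C_0s$,

$$
\deg\beta\le C_0/s\qquad\text{and}\qquad|\beta(z)|\le C_0\sqrt s\,|f(z)|\quad\text{for all }|z|\le r_0 .
$$

*Proof.* By Lemma 2 and Chebyshev's inequality, $\epsilon(s)$, $\epsilon(s/2)$ and $I^-(s)$ are bounded by a constant outside an event of probability $O(s)$. By (9), $\frac s2\deg\beta\le I(s/2)-I(s)=O(1)$.

Let $\omega_z$ be harmonic measure on the circle of radius $e^{-s}$ seen from $z$. Its density is bounded for $|z|\le r_0$. The Green function of the smaller disc is at most that of $\mathbb D$. The Poisson–Jensen formula therefore gives

$$
\log|\beta(z)|\le\log|f(z)|-\int\log|f|\,d\omega_z\le\log|f(z)|+\tfrac12\log(2s)+O(I^-(s)).\qquad∎
$$

### C.2 Proof of Theorem 3(a)

Choose $K_0$ and $\varepsilon>0$ with $J(G_{K_0})<J_\star-\varepsilon$. The matrix $M_{K_0}$ has no eigenvalue on $\mathbb T$, so this inequality persists near $K_0$. By (3), it has an eigenvalue outside $\overline{\mathbb D}$.

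The uncontrollable eigenvalues are stable. The discriminant of the controllable factor of the characteristic polynomial is a polynomial in $K$, and it is nonzero by pole placement. After a perturbation we may thus assume that the unstable eigenvalues $\lambda_1,\dots,\lambda_\ell$ are simple.

Put $z_j=1/\lambda_j$. Choose left and right eigenvectors with $v_j^\top r_j=1$, smoothly in $K$ and compatibly with conjugation. A gain $K$ near $K_0$ is tuned exactly when $\Theta(K,F)=0$, where

$$
\Theta(K,f)=\big(v_j(K)^\top f(z_j(K))\big)_{j\le\ell}.
$$

This map takes values in the real $\ell$-dimensional space $\mathbb S$ of tuples with the same conjugation symmetry as $(z_j)$.

We have $d\lambda_j=v_j^\top B\,(dK)\,r_j$. The $r_j$ are independent, and $v_j^\top B\ne0$ by stabilizability. Hence $K\mapsto(z_j)$ is a submersion into $\mathbb S$. Choose a real vector $e$ with $v_j(K_0)^\top e\ne0$ for all $j$, and let $f_0(z)=e\prod_j(z-z_j(K_0))$. Then $\Theta(K_0,f_0)=0$, and the derivative

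$$
\partial_K\Theta(K_0,f_0)=\big(v_j^\top f_0'(z_j)\,dz_j\big)_j
$$

is onto $\mathbb S$.

Fix $\max_j|z_j|<r<1$ and use the supremum norm on $|z|<r$. By the implicit function theorem, every real-coefficient $f$ close to $f_0$ admits a gain $K$ with $\Theta(K,f)=0$ and $J(G_K)<J_\star-\varepsilon$. The series $F$ is this close to $f_0$ with positive probability: any initial block of coefficients has full support, and a sufficiently distant tail is independent of it and small with positive probability. On that event $\mathcal J_0<J_\star-\varepsilon$. Since $\mathcal J_0\le J_\star$ always, $\Gamma_0>0$. ∎

### C.3 Proof of Theorem 3(b)

Fix a unit vector $v$ and a vector $\eta$ with $v^\top PB\eta\ne0$. For real $\zeta$ with $0<|\zeta|<1$ and real $\varepsilon$, consider the controller

$$
u_t=K_\star x_t+\varepsilon\eta\sigma_t,\qquad\sigma_{t+1}=\sigma_t/\zeta+v^\top w_t,\qquad\sigma_1=v^\top w_0 .
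$$

It belongs to $\Pi_1$, because $h_t=\sigma_t-v^\top x_t$ satisfies $h_1=0$ and

$$
h_{t+1}=(h_t+v^\top x_t)/\zeta-v^\top(Ax_t+Bu_t).
$$

Its response is $G_\star+\varepsilon H\eta v^\top/(1-z/\zeta)$, which is tuned if $v^\top F(\zeta)=0$. On $\mathbb T$ we have $1/(1-z/\zeta)=-\sum_{j\ge1}\zeta^jz^{-j}$. So the cost is $J_\star+2\varepsilon\varphi(\zeta)+O_\zeta(\varepsilon^2)$, where

$$
\varphi(\zeta)=-\sum_{j\ge1}\zeta^j\langle G_\star,\ z^{-j}H\eta v^\top\rangle .
$$

The function $\varphi$ is deterministic and holomorphic on $\mathbb D$. It is not identically zero, by (5). Its zeros, which include $0$, are thus countable, and almost surely none of them is a zero of $v^\top F$. By Section C.1, $v^\top F$ almost surely has a real zero $\zeta$. A small $\varepsilon$ of the appropriate sign then gives a tuned policy of cost below $J_\star$. ∎

### C.4 Proof of Theorem 3(c)

We may assume that $m$ is large. Let $\chi$ be as in Section B.2, and choose $r_0<1$ larger than the moduli of its roots. Apply Lemma 3 to each coordinate $F_i$, obtaining real Blaschke products $\beta_i$. Work on the event, of probability at least $1-Cs$, where all its conclusions hold.

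Let $\phi_i$ be the real polynomial of degree less than $\deg\chi$ for which $(\beta_i-\phi_i)/\chi$ has no pole in $\mathbb D$. It depends linearly on finitely many derivatives of $\beta_i$ at the roots of $\chi$. By Cauchy's estimates,

$$
\max_{\mathbb T}|\phi_i|\le C\sqrt s\max_{|z|\le r_0}\|F(z)\| . \tag{10}
$$

Define

$$
G=G_\star+(G_{\sf cl}-G_\star)\operatorname{diag}(1-\phi_i/\beta_i).
$$

Then $NG=I$, and $G\operatorname{diag}(\beta_i)$ has no pole in $\overline{\mathbb D}$. Each $F_i/\beta_i$ is holomorphic on $\mathbb D$, so $G$ is tuned. Almost surely $\beta_i(0)\ne0$, so $G$ has no pole at $0$. Clearing denominators column by column gives

$$
\operatorname{ord}G\le\sum_i(\deg\beta_i+C)\le C'/s .
$$

Take $s=C'/m$. By (R1), $G$ is the response of a policy in $\Pi_m$.

We have $G-G_{\sf cl}=(G_\star-G_{\sf cl})\operatorname{diag}(\phi_i/\beta_i)$ and $|\beta_i|=1$ on $\mathbb T$. By (4) and (10),

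$$
\mathcal J_m-J_{\sf cl}\le Cs\max_{|z|\le r_0}\|F(z)\|^2 ,
$$

and the maximum has finite mean. On the remaining event we use $\mathcal J_m\le J_\star$. Altogether $\mathbb E\mathcal J_m-J_{\sf cl}\le C/m$. ∎

## D Details of examples

In the scalar case put $\bar r=r/b^2$. The Riccati equation gives

$$
\rho=\frac{a\bar r}{\bar r+P},\qquad P=q+aP\rho,\qquad P^2-\vartheta P-q\bar r=0 .
$$

Comparing coefficients, we obtain

$$
q+\bar r(z-a)^2-P(1-z^2)=(\bar r+P)(z-\rho)^2,\qquad(\bar r+P)(1-\rho^2)=2P-\vartheta=\kappa. \tag{11}
$$

### D.1 Proof of Corollary 1

The gain with closed loop $\lambda$ has cost $j(\lambda)=(q+\bar r(\lambda-a)^2)/|1-\lambda^2|$. For real $\zeta$ with $0<|\zeta|<1$, direct calculation and (11) give

$$
j(1/\zeta)=j(\zeta)-\vartheta,\qquad j(\zeta)=P+\kappa\sinh^2(\operatorname{artanh}\zeta-\operatorname{artanh}\rho).
$$

Hence $J_{\sf gain}=P-\vartheta_+$. The condition $\vartheta\le0$ is equivalent to $a^2+b^2q/r\le1$, so Theorem 2(a) gives the first claim.

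The closed loop $1/\zeta$ is tuned exactly when $F(\zeta)=0$. By stationarity of (8), $J_\star-\mathcal J_0$ has the law of $(\vartheta-\kappa\sinh^2\tau)_+$. Theorem 1 gives the formula.

Rice's formula shows that $g$ has $1/\pi$ zeros per unit length on average. Considering also a sign change between $-\delta$ and $\delta$, we get

$$
\frac1\pi\arccos\frac1{\cosh2\delta}\le\Pr(\tau\le\delta)\le\frac{2\delta}\pi .
$$

Thus $\Pr(\tau\le\delta)\sim2\delta/\pi$ as $\delta\to0$. Positivity and the asymptotic formula follow from $\Gamma_0=\int_0^\vartheta\Pr(\kappa\sinh^2\tau<t)\,dt$. ∎

### D.2 Proof of Corollary 2

**Lemma 4.** Order the zeros of the series $f$ of Section C.1 by increasing modulus. Then $m\prod_{j\le m}|z_j|^2\to e^{\gamma-1}f(0)^2$ in mean.

*Proof.* By (9) and Lemma 2, there are almost surely infinitely many zeros. We have

$$
\sum_{j\le m}t_j=\min_{s>0}\Big\{ms+\sum_j(t_j-s)_+\Big\}.
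$$

Substituting $s=x/m$ and using (9) gives

$$
m\prod_{j\le m}|z_j|^2=f(0)^2\exp\big(-2\min_{x>0}\Phi_m(x)\big),\qquad\Phi_m(x)=x-\tfrac12\log(2x)-\tfrac\gamma2+\epsilon(x/m).
$$

The function $\Phi_m$ is convex, by (9). By Lemma 2 it converges pointwise in probability to $x-\frac12\log(2x)-\frac\gamma2$, whose unique minimum is $(1-\gamma)/2$, at $x=1/2$. Convexity implies that the minima converge in probability.

It remains to prove uniform integrability. Fix $y\ge1$ and consider the three points $x\in\{e^{-10y},\,1/2,\,10y\}$. For large $m$, Chebyshev's inequality gives $|\epsilon(x/m)|\le y$ at all three, outside an event of probability at most $C/(my)$.

Outside this event, $\Phi_m$ is larger at the two outer points than at $1/2$, and all three values are bounded in terms of $y$. Convexity then bounds $\min\Phi_m$ from below in terms of $y$. So our variable is at most $C(y)f(0)^2$. On the exceptional event it is at most $m$, which contributes at most $C/y$ to its mean. Letting $y\to\infty$ proves uniform integrability. ∎

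**The cost of a given set of poles.** Every scalar response $G=\binom XU$ equals $G_\star+H\Delta$, where $\Delta=U-K_\star X$ and

$$
G_\star=\frac1{1-\rho z}\binom1{K_\star},\qquad H=\frac1{1-\rho z}\binom{bz}{1-az}.
$$

Put $S=r+b^2P$ and $\alpha=bP/S$. The identities above, together with $rK_\star=-bP\rho$, give $H^*DH=S$ and $H^*DG_\star=bP/(z-\rho)$ on $\mathbb T$. Completing the square,

$$
J(G)-J_{\sf cl}=S\int\Big|\Delta+\frac\alpha{z-\rho}\Big|^2,\qquad\Gamma_\infty=\frac{S\alpha^2}{1-\rho^2}.
$$

Let $\beta$ be a real Blaschke product such that $\beta\Delta$ has no pole in $\overline{\mathbb D}$. Then

$$
\beta\Big(\Delta+\frac\alpha{z-\rho}\Big)=\Big(\beta\Delta+\alpha\frac{\beta-\beta(\rho)}{z-\rho}\Big)+\frac{\alpha\beta(\rho)}{z-\rho}.
$$

The first term has only nonnegative Fourier modes, and the second has only negative ones. Therefore

$$
J(G)-J_{\sf cl}\ge\Gamma_\infty\,\beta(\rho)^2,\quad\text{with equality for}\quad\Delta=-\alpha\,\frac{1-\beta(\rho)/\beta}{z-\rho}. \tag{12}
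$$

**Choosing the poles.** Let $z_j$ be the zeros of $F$ and put $\zeta_j=(z_j-\rho)/(1-\rho z_j)$. Order them by increasing $|\zeta_j|$, with conjugates adjacent. For a tuned policy in $\Pi_m$, the function $\Delta$ has at most $m+1$ poles in $\mathbb D$. All of them are zeros of $F$, counted with multiplicity.

Conversely, for some $\ell\in\{m-1,m\}$ the first $\ell$ zeros are closed under conjugation. Let $\beta$ be their Blaschke product and $p=\prod_{j\le\ell}(z-z_j)$. The minimizer in (12) is $\Delta=e/p$ with $\deg e<\ell$. Its response is tuned and, almost surely, has no pole at $0$. It is proportional to $(p+bze,\ K_\star p+(1-az)e)$, so its order is at most $\ell$. By (R1) and (12),

$$
\prod_{j\le m+1}|\zeta_j|^2\le\frac{\mathcal J_m-J_{\sf cl}}{\Gamma_\infty}\le\prod_{j\le m-1}|\zeta_j|^2 .
$$

The $\zeta_j$ are the zeros of

$$
f(\zeta)=\frac{\sqrt{1-\rho^2}}{1+\rho\zeta}\,F\Big(\frac{\zeta+\rho}{1+\rho\zeta}\Big).
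$$

This is a centered Gaussian series with real coefficients and $\mathbb Ef(\zeta)f(\zeta')=1/(1-\zeta\zeta')$. It therefore has the same law as $F$. Since $f(0)=\xi$, Lemma 4 completes the proof. ∎

### D.3 Proof of Corollary 3

By pole placement, choose $K$ so that $A+BK$ has the eigenvalue $2$ and no eigenvalue on $\mathbb T$. Let $v$ be a corresponding real unit left eigenvector, so that

$$
v^\top(I-zM_K)^{-1}=\frac{v^\top}{1-2z}.
$$

For $Q=vv^\top+\varepsilon I$ and $R=\varepsilon I$, we have $J(G_K)=1/3+O(\varepsilon)$, while $J_\star\ge\operatorname{tr}Q>1$. For small $\varepsilon$, Theorem 3(a) applies. Scaling $Q$ and $R$ by a common factor makes their traces arbitrarily small. ∎
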